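# Lower Bounds for Sparse Coding Beyond the Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a lower bound on the error of sparse coding which holds for every dictionary and is stronger than the bound obtained by counting supports. The data are only required to evade one-dimensional subspaces. For the uniform distribution on the sphere of $\mathbb R^N$ and sparsity $\ln N\ll s\ll N$ the new bound is attained. This determines, up to a factor $1+o(1)$, how many atoms are needed for a given accuracy, both on average and in the worst case.

## 1 Introduction

Sparse coding represents a vector $x\in\mathbb R^N$ by a few of the atoms of a dictionary $D=[d_1,\dots,d_K]$. With $s$ atoms the smallest possible error is

$$\operatorname{err}_s(x,D)=\min_{\|y\|_0\le s}\|x-Dy\|.$$

Maurer, Pontil and Baldassarre [9] call a random vector $X$ evasive if $\Pr\{d(X,M)^2\le\alpha_k-t\}\le Ce^{-N\beta t^2}$ for all $k$-dimensional subspaces $M$ and $0<t<\alpha_k$. Their Theorem 24.1 states that every dictionary then satisfies

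$$\Pr\{\operatorname{err}_s(X,D)^2\le\alpha_s-t\}\le C\exp(-N\beta t^2+s\ln K).$$

The proof is a union bound over supports. The lower bounds in [1, 5, 8, 10] likewise use only the number and dimension of the subspaces spanned by $s$ atoms.

The sharpest such bound known to us is due to Mulayoff and Michaeli [10]. Let $X$ be uniform on the unit sphere, fix $\varepsilon\in(0,1)$, and put

$$K_\varepsilon=K_\varepsilon(N,s)=s\sqrt{\frac{s}{e^3(1-\varepsilon^2)N}}\;\varepsilon^{1-N/s}.$$

If $\ln N\ll s\ll N$ and $K\sim\kappa K_\varepsilon$, the union bound for $\Pr\{\operatorname{err}_s(X,D)\le\varepsilon\}$ equals $(\kappa+o(1))^s$, even when each term is evaluated exactly. So $(1-o(1))K_\varepsilon$ atoms are necessary. The sufficient sizes in [10] are larger by factors of order $N/s$ in the average case and $(N/s)^2\ln(N/s)$ in the worst case.

We show that no dictionary attains the union bound, find the exact correction, and close both gaps. Our hypothesis on the data involves only lines.

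**Definition 1** Let $0<a\le1\le b\le\infty$. A *profile of type* $(a,b)$ is a continuous, strictly increasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$, $\psi(1)=1$ and

$$\psi(u)\ge\max\{u/b,\ 1-(1-u)/a\},\qquad 0\le u\le1.\tag{1}$$

For $t,m,C>0$, a random vector $X$ is $(t,m,\psi,C)$-*evasive along lines* if, for every one-dimensional subspace $\ell$ and every $u\ge0$,

$$\Pr\{d(X,\ell)^2\le\|X\|^2-tu\}\le Ce^{-m\psi(u)}.$$

If $\psi$ is convex on $[0,1]$, then (1) holds with $b=1/\psi'(0+)$ and $a=1/\psi'(1-)$.

*Example 1 (Bounded density)* Let $X$ have density at most $C$ relative to the uniform distribution on the unit ball or the unit sphere, and let $\varepsilon\in(0,1)$. Then $X/\|X\|$ is evasive along lines with constant $C$, $t=1-\varepsilon^2$, $m=(N-1)\ln(1/\varepsilon)$ and a profile of type $(a_\varepsilon,b_\varepsilon)$, where

$$b_\varepsilon=\frac{\ln(1/\varepsilon^2)}{1-\varepsilon^2},\qquad a_\varepsilon=\varepsilon^2b_\varepsilon .$$

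This is verified in Sect. 3.2.

*Example 2 (Sub-Gaussian data)* Suppose $\Pr\{\langle X,v\rangle^2\ge x\}\le2e^{-Nx/2}$ for all unit vectors $v$ and $x\ge0$, as for a uniform point of $\{\pm N^{-1/2}\}^N$. Then Definition 1 holds for every $t$, with $m=Nt/2$, $\psi(u)=u$, $C=2$ and $a=b=1$.

The correction to the union bound is the number

$$\gamma(a,b)=\inf_{\lambda\in\mathbb R}E\left[e^{\lambda(\xi^2-1)}\mathbf 1\{a\le\xi^2\le b\}\right],\qquad \xi\sim\mathcal N(0,1).\tag{2}$$

The choices $\lambda=0$ and $\lambda=1/2$ give

$$\gamma(a,b)<1,\qquad\gamma(a,b)\le\sqrt{2/(\pi e)}\,\big(\sqrt b-\sqrt a\big).\tag{3}$$

We write $\gamma_\varepsilon=\gamma(a_\varepsilon,b_\varepsilon)$ for $0<\varepsilon<1$, and $\gamma_1=0$.

**Theorem 1** *Let $\psi$ be a profile of type $(a,b)$ and let $\kappa,\eta>0$. There is a number $L$, depending only on these data, with the following property. Suppose that $s\ge L$, $m\ge Ls$, and that $X$ is $(t,m,\psi,C)$-evasive along lines in $\mathbb R^N$, where $N$ is arbitrary. Then every dictionary with*

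$$K\le\kappa K_0,\qquad K_0=s\sqrt{\frac{as}{2e^3m}}\;e^{m/s},$$

*satisfies*

$$\Pr\{\operatorname{err}_s(X,D)^2\le\|X\|^2-t\}\le C\big(\kappa\gamma(a,b)+\eta\big)^s .$$

No incoherence of the atoms and no bound on the coefficients is assumed. In Example 1 we have $K_0\sim K_\varepsilon$, so the base $\kappa$ of the union bound is replaced by $\kappa\gamma_\varepsilon$. This base is optimal.

**Theorem 2** *Let $N\to\infty$ with $s/\ln N\to\infty$, $s/N\to0$ and $\varepsilon\to\varepsilon_*\in(0,1)$.*

*(i) The least number of atoms in a dictionary with $\operatorname{err}_s(x,D)\le\varepsilon\|x\|$ for all $x\in\mathbb R^N$ is $(1+o(1))K_\varepsilon/\gamma_{\varepsilon_*}$.*

*(ii) If $X$ is uniform on the unit sphere and $K/K_\varepsilon\to\kappa\in(0,\infty)$, then*

$$\sup_{D\in\mathbb R^{N\times K}}\Pr\{\operatorname{err}_s(X,D)\le\varepsilon\}^{1/s}\longrightarrow\min\{1,\kappa\gamma_{\varepsilon_*}\}.$$

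The gain arises because the subsets of a successful support obey union bounds of their own. These force almost all normalized squared coefficients to lie close to $[a,b]$, and only a fraction of about $\gamma(a,b)^s$ of the directions in the span have this property. The main work is to make sense of this for an arbitrary dictionary, whose atoms may be nearly dependent.

Both theorems are asymptotic. They do not treat bounded $s$, and they do not give the exact threshold at a fixed positive ratio $s/N$. Definition 1 asks less than evasiveness in [9] by considering only lines, but it measures distances against $\|X\|^2$ rather than against free constants $\alpha_k$. Our bounds apply to both families of examples in [9], as we explain next.

## 2 Applications and Examples

### 2.1 Bounded Densities and Noisy Generative Models

**Corollary 1** *Let $s\to\infty$, $N(1-\varepsilon^2)/s\to\infty$ and $\varepsilon\to\varepsilon_*\in(0,1]$, and fix $\kappa>0$. Uniformly over all $X$ as in Example 1 and all dictionaries with $K\le\kappa K_\varepsilon$,*

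$$\Pr\{\operatorname{err}_s(X,D)\le\varepsilon\|X\|\}\le C\big(\kappa\gamma_{\varepsilon_*}+o(1)\big)^s.$$

The regime $s\ln K\ll N$ emphasized in [9] leads to $\varepsilon_*=1$. There the union bound underestimates the necessary number of atoms by a factor tending to infinity. We do not determine its rate of growth.

Now let $X=Y+Z$, where $Y$ is arbitrary and $Z\sim\mathcal N(0,\sigma^2I/N)$ is independent of $Y$. Condition on $Y$, and let $\Pi$ project onto a hyperplane orthogonal to it. Then $\operatorname{err}_s(X,D)\ge\operatorname{err}_s(\Pi Z,\Pi D)$, and $K_\varepsilon(N-1,s)\sim K_\varepsilon(N,s)$. For parameters as in the corollary we obtain

$$\Pr\{\operatorname{err}_s(X,D)\le\varepsilon\|\Pi Z\|\}\le(\kappa\gamma_{\varepsilon_*}+o(1))^s,$$

where $\|\Pi Z\|^2$ has the law of $\sigma^2\chi^2_{N-1}/N$.

### 2.2 Dictionary Size and Reconstruction Error

By Theorem 2, approximating half of the sphere requires asymptotically as many atoms as approximating all of it. This number is $1/\gamma_\varepsilon$ times the lower bound of [10]. By (3), the factor exceeds $5.9$, $39$ and $400$ for $\varepsilon^2=0.5$, $0.9$ and $0.99$ respectively.

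We also obtain the optimal expected error. Fix $\varepsilon$, let $K\sim\kappa K_\varepsilon$ and $\ln N\ll s\ll N$, and let $X$ be uniform on the sphere. Then

$$\inf_DE\operatorname{err}_s(X,D)^2=\varepsilon^2\left(1+\frac{2s}N\ln\frac1{\kappa\gamma_\varepsilon}+o\Big(\frac sN\Big)\right).$$

To see this, apply Theorem 2 to $\varepsilon'=\varepsilon e^{xs/N}$ with $x$ fixed, so that $K/K_{\varepsilon'}\to\kappa e^x$. If $\kappa e^x\gamma_\varepsilon>1$, some dictionary achieves error $\varepsilon'$ everywhere. If $\kappa e^x\gamma_\varepsilon<1$, every dictionary achieves it with probability at most $e^{-cs}=o(s/N)$ for some $c>0$.

### 2.3 Approximately Sparse Codes

Assume $\|d_i\|\le1$, and let $y^j$ retain the $j$ entries of $y$ of largest modulus. For all $x$, $y$ and $1\le k<s$,

$$\|x-Dy\|^2\ge\operatorname{err}_s(x,D)^2-\|y-y^{s-k}\|_1^2/k .$$

This is Maurey's argument [11]. The vector $D(y-y^{s-k})$ is the mean of a random vector of the form $\pm\|y-y^{s-k}\|_1d_i$. Replacing it by an average of $k$ independent copies produces an $s$-sparse code and adds at most the last term to the expected squared error. Thus our lower bounds also give tradeoffs of the kind in [9, Theorem 24.2], simultaneously for all $y$.

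## 3 Proofs

We write $P_M$ for the orthogonal projection onto $M$, $M_S$ for the span of $(d_i)_{i\in S}$, and $z_T$ for the restriction of $z$ to the coordinates in $T$. From now on $\sigma$ is the uniform probability on the unit sphere under consideration. For $\theta\le 1$, the unit sphere of a $k$-dimensional space has a $\theta$-net of at most $(3/\theta)^k$ points.

Let $I_x(p,q)$ be the distribution function of the $\mathrm{Beta}(p,q)$ law, which increases with $q$. The squared distance of a uniform unit vector in $\mathbb R^n$ from a $k$-dimensional subspace has law $\mathrm{Beta}((n-k)/2,k/2)$. For $p\ge1$, integers $s\ge q$ and $x\in[0,1]$, the beta integral gives

$$\frac{x^p}{2p}\le I_x(p,\tfrac12)\le x^p,\qquad I_x(p,q)\le I_x(p,s)\le(p+s)^sx^p.\tag{4}$$

### 3.1 Limitations of Sparse Coding

We first bring the dictionary into a convenient position. The next lemma is a regularized form of the radial isotropic position of Barthe [2] and Forster [6].

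**Lemma 1** *Let $d_1,\dots,d_K$ be linearly independent and $0<r<K$. There is a symmetric matrix $0\prec B\preceq I$ with $\operatorname{tr}(I-B)\le r$ and $\operatorname{rank}(I-B)\le K$ such that the vectors $u_i=Bd_i/\|Bd_i\|$ satisfy $\sum_iu_iu_i^\top\preceq(K/r)I$.*

*Proof* For $x\in\mathbb R^K$ let $A(x)=I+\sum_ie^{x_i}d_id_i^\top$. All principal minors of the Gram matrix are positive, so the Cauchy–Binet formula gives $\det A(x)\ge c\prod_i(1+e^{x_i})$ with $c>0$. Hence $\ln\det A(x)-(r/K)\sum_ix_i$ tends to infinity with $\|x\|$ and has a minimizer. At this point $e^{x_i}d_i^\top A^{-1}d_i=r/K$ for all $i$. With $B=A^{-1/2}$ we get

$$\frac rK\sum_iu_iu_i^\top=B(A-I)B=I-B^2 .$$

All claims follow from $0\preceq I-B\preceq I-B^2\preceq I$. □

In this position almost every span has an orthonormal basis adapted to its atoms. The statement is related to restricted invertibility [4], but we must retain control modulo the discarded atoms, and the exceptional supports must be exponentially rare. We use a barrier function, in the spirit of [3], together with the ghost sample of Vapnik and Chervonenkis [12]. Let $U_T$ denote the span of $(u_i)_{i\in T}$.

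**Lemma 2** *For $\tau\in(0,1)$ and $\rho>0$ there is an integer $Q$ such that the following holds. Let $u_1,\dots,u_K$ be linearly independent unit vectors with $\sum_iu_iu_i^\top\preceq\frac K{Qs}I$. For all but a fraction $2\rho^s$ of the sets $S$ of size $s$, there are $S_0\subseteq S$ with $|S_0|\le\tau s$ and an orthonormal basis $(v_i)_{i\in S}$ of $U_S$ such that*

$$d\Big(\sum_{i\in T}z_iv_i,\ U_{T\cup S_0}\Big)\le\tau\|z_T\|\qquad\text{for all }T\subseteq S,\ z\in\mathbb R^S.\tag{5}$$

*Proof* Choose $\beta\ge4$ so large that

$$(16\beta)^{-1/\beta}\ge1-\tau,\qquad(16\beta)^{1/(\beta-1)}\le1+\tau.$$

For an index set $\Omega$ let $G_\Omega$ be the Gram matrix of $(u_i)_{i\in\Omega}$. For $\omega\in\{1,-1\}$ define

$$F_\omega(\Omega)=\max_\Theta\ \det\big(\omega(G_\Omega-\Theta)\big)\,(\det\Theta)^{\omega\beta},$$

where $\Theta=\operatorname{diag}(\theta_i)\succ0$ is subject to $\omega(G_\Omega-\Theta)\succ0$.

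Both domains are open and nonempty, and the objective vanishes on their boundaries. For $\omega=1$ the domain is bounded. For $\omega=-1$ all $\theta_i>1$, and Hadamard's inequality bounds the objective by $\prod_i\theta_i^{1-\beta}$. So both maxima are attained. Fix maximizers $\Theta_\omega(\Omega)$ for every $\Omega$. They satisfy

$$\Theta_1(\Omega)\prec G_\Omega\prec\Theta_{-1}(\Omega).\tag{6}$$

Let $Z(\Omega)$ consist of those $i\in\Omega$ for which $|\theta_i-1|>\tau$ in at least one of the two maximizers.

*Adding one atom.* Fix $\Omega$ and $\omega$, write $\Theta=\Theta_\omega(\Omega)$, and put $R=(\omega(G_\Omega-\Theta))^{-1}$. Stationarity gives $\theta_jR_{jj}=\beta$, and therefore $\operatorname{tr}(RG_\Omega)=(\beta+\omega)|\Omega|$. For $i\notin\Omega$ let $c_i=(\langle u_j,u_i\rangle)_{j\in\Omega}$ and $q_i=c_i^\top Rc_i\ge0$. The hypothesis implies $\sum_ic_ic_i^\top\preceq\frac K{Qs}G_\Omega$, so

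$$\sum_{i\notin\Omega}q_i\le\frac{K(\beta+1)|\Omega|}{Qs}.\tag{7}$$

Suppose $q_i\le1/\beta$. Extend $\Theta$ by the entry $1-2\omega/\beta$. The corresponding Schur complement is $2/\beta-q_i\ge1/\beta$. Thus the extension is feasible, and

$$F_\omega(\Omega\cup\{i\})\ge F_\omega(\Omega)\,\beta^{-1}(1-2\omega/\beta)^{\omega\beta}\ge F_\omega(\Omega)/(16\beta).$$

On the other hand, let $\theta$ be the $i$-th entry of $\Theta_\omega(\Omega\cup\{i\})$. Fischer's determinant inequality gives

$$F_\omega(\Omega\cup\{i\})\le F_\omega(\Omega)\,|1-\theta|\,\theta^{\omega\beta}.$$

For $\omega=1$ we conclude that $\theta<1$ and $\theta^\beta\ge1/(16\beta)$. For $\omega=-1$ we conclude that $\theta>1$ and $\theta^{1-\beta}\ge1/(16\beta)$. In both cases $|\theta-1|\le\tau$. Applying (7) for both signs yields

$$\#\{i\notin\Omega:\ i\in Z(\Omega\cup\{i\})\}\le\frac{2\beta(\beta+1)K|\Omega|}{Qs}.\tag{8}$$

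*The ghost sample.* Choose integers $A\ge3$ with $2(2/A)^\tau\le\rho$, and $Q\ge8\beta(\beta+1)A^2$. The hypothesis forces $K\ge Qs\ge2As$. Draw a pair $S\subset\Omega$ uniformly, with $|S|=s$ and $|\Omega|=As$.

Condition on $S$ and pick $i$ uniformly from $\Omega\setminus S$. Given $\Omega\setminus\{i\}$, the index $i$ is uniform on the complement of that set, which has at least $K/2$ elements. By (8),

$$E\big[\,|Z(\Omega)\setminus S|\ \big|\ S\big]\le4\beta(\beta+1)A^2s/Q\le s/2 .$$

Hence $\Pr\{|Z(\Omega)|\le2s\mid S\}\ge1/2$ for every $S$.

Call $S$ *bad* if $|S\cap Z(\Omega')|>\tau s$ for all $\Omega'\supset S$ of size $As$. Given $\Omega$, the set $S$ is a uniform $s$-subset of $\Omega$. Order it randomly and take a union bound over sets of $\lceil\tau s\rceil$ positions. This gives

$$\tfrac12\Pr\{S\text{ bad}\}\le\Pr\{|Z(\Omega)|\le2s,\ |S\cap Z(\Omega)|>\tau s\}\le2^s(2/A)^{\tau s}\le\rho^s.$$

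*The basis.* If $S$ is not bad, choose $\Omega'\supset S$ such that $S_0=S\cap Z(\Omega')$ has at most $\tau s$ elements. Let $V$ have the columns $(I-P_{U_{S_0}})u_i$, $i\in S\setminus S_0$. By (6),

$$\Big\|\sum_{i\in S}y_iu_i\Big\|^2\ge(1-\tau)\|y_{S\setminus S_0}\|^2\qquad\text{for all }y\in\mathbb R^S.$$

Minimizing over $y_{S_0}$ shows $V^\top V\succeq(1-\tau)I$. The upper bound in (6) gives $V^\top V\preceq(1+\tau)I$. So $V(V^\top V)^{-1/2}$ has orthonormal columns and is within $\tau$ of $V$ in operator norm.

Take these columns as the $v_i$ for $i\in S\setminus S_0$, and add any orthonormal basis of $U_{S_0}$. The $i$-th column of $V$ lies in $U_{\{i\}\cup S_0}$, which proves (5). □

**Lemma 3** *For every $\rho>\gamma(a,b)$ there is $\delta>0$ such that, for all large $s$, the set*

$$\mathcal Z_\delta=\Big\{z\in\mathbb R^s:\ \|z\|=1,\ \sum_id\big(sz_i^2,[a,b]\big)\le\delta s\Big\}$$

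*has $\sigma(\mathcal Z_\delta)\le2\rho^s$.*

*Proof* Choose $\lambda$ for which the expectation in (2) is less than $\rho$. By dominated convergence there is $\nu>0$ with

$$\rho_0:=E\exp\big(\lambda(\xi^2-1)-\nu\,d(\xi^2,[a,b])\big)<\rho.$$

Choose $\delta$ with $e^{(|\lambda|+2\nu)\delta}\rho_0\le\rho$.

Now let $\xi$ be a standard Gaussian vector in $\mathbb R^s$. Its norm and direction are independent. For large $s$, the event that $\xi/\|\xi\|\in\mathcal Z_\delta$ and $|\|\xi\|^2-s|\le\delta s$ therefore has probability at least $\sigma(\mathcal Z_\delta)/2$. On this event $\sum_id(\xi_i^2,[a,b])\le2\delta s$. By Markov's inequality its probability is at most $e^{(|\lambda|+2\nu)\delta s}\rho_0^s\le\rho^s$. □

*Proof of Theorem 1* Put $\rho=\gamma(a,b)+\eta/(2\kappa)$ and take $\delta$ from Lemma 3. Let $f=\sqrt{\psi^{-1}}$ on $[0,1]$. By uniform continuity there is $\tau\in(0,1/4)$ with

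$$\big(f(\min\{1,x+\tau\})+8\sqrt\tau\big)^2\le\psi^{-1}(x)+\delta/2,\qquad0\le x\le1.\tag{9}$$

Take $Q$ from Lemma 2 and set $r=Qs$. We will enlarge $L$ several times, depending only on these constants and the data of the theorem.

By scaling $X$ and adding atoms we may assume $t=1$ and $K=\lfloor\kappa K_0\rfloor$. For large $L$ we have $r<K\le se^{m/s}$. We bound the probability of the larger event

$$\big\{\operatorname{err}_s(X,D)^2<\|X\|^2-1+1/m\big\}=\bigcup_{|S|=s}E_S,$$

where $E_S=\{\|P_{M_S}X\|^2>1-1/m\}$.

For fixed $X$ this condition is open in $D$. Evasiveness along lines is preserved when $\mathbb R^N$ is embedded in $\mathbb R^{N+K}$, where linearly independent dictionaries are dense. By Fatou's lemma we may thus assume that the atoms are linearly independent. Let $B$ and $u_i$ be given by Lemma 1.

*Step 1: typical data.* Let

$$c=\min_{0\le x\le1}\big[\psi\big((f(x)+\tau/2)^2\big)-x\big]>0.$$

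If $\|P_MX\|>f(x)+\tau$, then some point $v$ in a fixed $\tau/4$-net of the unit sphere of $M$ has $\langle X,v\rangle\ge f(x)+\tau/2$. Hence, for $\dim M\le r$ and $x\in[0,1]$,

$$\Pr\{\|P_MX\|>f(x)+\tau\}\le C(12/\tau)^re^{-m(x+c)}.\tag{10}$$

Take an orthonormal eigenbasis of the range of $I-B$, ordered by decreasing eigenvalue. Divide it into consecutive groups of size $r$, the last possibly smaller, with spans $W_0,W_1,\dots$. There are at most $K$ groups. Since $\operatorname{tr}(I-B)\le r$, the eigenvalues on $W_j$ are at most $1/\max\{1,j\}$.

Call $X$ *typical* if $\|P_{W_j}X\|\le\tau$ for all $j$ and

$$\|P_{U_T}X\|\le f(|T|/s)+\tau\qquad\text{whenever }|T|\le s.\tag{11}$$

A typical $X$ satisfies $\|(I-B)X\|\le\tau\sqrt{1+\pi^2/6}\le2\tau$. Since $\binom Kj\le e^{jm/s}s^j/j!$, inequality (10) gives, for large $L$,

$$\Pr\{X\text{ is not typical}\}\le C(12/\tau)^r(K+e^s)e^{-cm}\le Ce^{-cm/2}.\tag{12}$$

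*Step 2: few directions can correlate with typical data.* Call $S$ *good* if it has a set $S_0$ and a basis $(v_i)$ as in Lemma 2, and fix these for each good $S$. Write the map $B:M_S\to U_S$ in polar form as $OH$, where $O$ is an isometry onto $U_S$ and $0\prec H\preceq I$ on $M_S$.

Let $\mathcal V_S$ be the set of unit vectors $w\in M_S$ for which $z=(\langle Ow,v_i\rangle)_{i\in S}$ lies in $\mathcal Z_\delta$. This set does not depend on $X$, and $\sigma(\mathcal V_S)\le2\rho^s$. We claim that

$$X\text{ typical},\quad w\in M_S,\quad\|w\|=1,\quad|\langle X,w\rangle|\ge1-\tau\quad\Longrightarrow\quad w\in\mathcal V_S.\tag{13}$$

By symmetry assume $\langle X,w\rangle>0$, and let $p=P_{U_S}X$. Then $\|p\|\le1+\tau$, $\|Bw\|\le1$ and $\langle p,Bw\rangle=\langle X,Bw\rangle\ge1-3\tau$. It follows that $\|p-Bw\|^2\le9\tau$ and $\|Bw\|\ge1-4\tau$. Because $(I-H)^2\preceq I-H^2$, we also have

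$$\|Ow-Bw\|^2=\|(I-H)w\|^2\le1-\|Bw\|^2\le8\tau .$$

Thus $\|Ow-p\|\le6\sqrt\tau$.

Let $T\subseteq S$, $x=|T|/s$ and $T'=T\cup S_0$. We have $\|z_T\|^2=\langle Ow,\sum_{i\in T}z_iv_i\rangle$. Split the second vector into its components in $U_{T'}$ and $U_{T'}^\perp$. Then (5) and (11) give

$$\|z_T\|\le\|P_{U_{T'}}Ow\|+\tau\le\|P_{U_{T'}}X\|+6\sqrt\tau+\tau\le f(\min\{1,x+\tau\})+8\sqrt\tau .$$

By (9) and (1),

$$\|z_T\|^2\le1-a(1-x)+\delta/2,\qquad\|z_T\|^2\le bx+\delta/2,$$

where the second inequality is needed only for $b<\infty$. Apply the first to $T=\{i:sz_i^2\ge a\}$ and the second to $T=\{i:sz_i^2>b\}$. We obtain $\sum_i(a-sz_i^2)_+\le\delta s/2$ and $\sum_i(sz_i^2-b)_+\le\delta s/2$. This proves (13).

*Step 3: counting the remaining directions.* If $S$ is not good, let $\mathcal V_S$ be the whole unit sphere of $M_S$. The average of $\sigma(\mathcal V_S)$ over all $S$ is then at most $4\rho^s$.

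Put $h=as/(2m)$ and $u_*=1-h-1/m$. For large $L$ we have $u_*\ge(1-\tau)^2$. On $E_S$, the unit vectors $w\in M_S$ with $\langle X,w\rangle^2\ge u_*$ have measure at least

$$I_h\big(\tfrac{s-1}2,\tfrac12\big)\ge h^{s/2}/s,$$

by (4). If $X$ is typical, all these vectors belong to $\mathcal V_S$. Fubini's theorem, evasiveness and (1) yield

$$\frac{h^{s/2}}s\Pr\{E_S,\ X\text{ typical}\}\le\int_{\mathcal V_S}\Pr\{\langle X,w\rangle^2\ge u_*\}\,d\sigma(w)\le C\sigma(\mathcal V_S)\,e^{-m+s/2+1/a}.$$

The definition of $K_0$ gives $\binom Ks\le(eK/s)^s\le\kappa^s(h/e)^{s/2}e^m$. Summing over $S$ and adding (12), we find

$$\Pr\Big\{\bigcup_SE_S\Big\}\le4Cse^{1/a}(\kappa\rho)^s+Ce^{-cLs/2}.$$

Since $\kappa\rho=\kappa\gamma(a,b)+\eta/2$, this is at most $C(\kappa\gamma(a,b)+\eta)^s$ for large $L$. □

### 3.2 Evasive Distributions

We verify Example 1. With $t=1-\varepsilon^2$, define $\psi_\varepsilon(u)=\ln(1-tu)/\ln(1-t)$ on $[0,1]$, and $\psi_\varepsilon(u)=u$ for $u>1$. The logarithmic expression is convex on $[0,1/t)$, with slopes $1/b_\varepsilon$ at $0$ and $1/a_\varepsilon$ at $1$, and it is at least $u$ on $[1,1/t)$. So $\psi_\varepsilon$ has type $(a_\varepsilon,b_\varepsilon)$, and (4) gives

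$$\Pr\{d(X/\|X\|,\ell)^2\le1-tu\}\le C(1-tu)_+^{(N-1)/2}\le Ce^{-m\psi_\varepsilon(u)}.$$

On $[0,1]$ the inverse of $\psi_\varepsilon$ is

$$g_\varepsilon(x)=\frac{1-\varepsilon^{2x}}{1-\varepsilon^2},\qquad\text{with}\quad g_\varepsilon'(x)=b_\varepsilon\varepsilon^{2x}.$$

If $\varepsilon<\varepsilon'$, then $g_\varepsilon'/g_{\varepsilon'}'$ is strictly decreasing, and both derivatives integrate to one. Consequently

$$a_\varepsilon<a_{\varepsilon'}<1<b_{\varepsilon'}<b_\varepsilon,\qquad g_{\varepsilon'}<g_\varepsilon\ \text{ on }(0,1).\tag{14}$$

For $a<1<b<\infty$ the expectation in (2) is positive and jointly continuous. It tends to infinity as $|\lambda|\to\infty$, locally uniformly in $(a,b)$. So the infimum is attained, and $\gamma_\varepsilon$ is positive and continuous on $(0,1)$. As $\varepsilon\to1$ we have $a_\varepsilon,b_\varepsilon\to1$, and (3) gives $\gamma_\varepsilon\to0$. We put $a_1=1$.

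*Proof of Corollary 1* Fix $\varepsilon_0\in(0,\varepsilon_*)$. Eventually $\psi_\varepsilon\ge\psi_{\varepsilon_0}$ by (14). We may therefore apply Theorem 1 to $X/\|X\|$ with the fixed profile $\psi_{\varepsilon_0}$, $t=1-\varepsilon^2$ and $m=(N-1)\ln(1/\varepsilon)$. Here $m/s\to\infty$ and $K_\varepsilon/K_0\to\sqrt{a_{\varepsilon_*}/a_{\varepsilon_0}}$. The probability is thus at most

$$C\Big(\kappa\gamma_{\varepsilon_0}\sqrt{a_{\varepsilon_*}/a_{\varepsilon_0}}+o(1)\Big)^s.$$

Let $\varepsilon_0\uparrow\varepsilon_*$. □

### 3.3 Optimal Dictionaries

We use random atoms and count only those supports in which no proper subset captures too much of the signal. Restricting the counted solutions in order to reduce correlations is a known device for sparse regression codes [14], and $g_\varepsilon'$ is the exponential power allocation used for such codes in [13]. The next lemma shows that our restriction costs no more than the factor found in Theorem 1.

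**Lemma 4** *Let $\varepsilon\in(0,1)$ and $0<\rho<\gamma_\varepsilon$. There is $c>0$ such that, for all large $s$, the set*

$$\mathcal Y=\big\{z\in\mathbb R^s:\ \|z\|=1,\ \ \|z_T\|^2\le g_\varepsilon(|T|/s)-c/s\ \text{ whenever }0<|T|<s\big\}$$

*has $\sigma(\mathcal Y)\ge\rho^s$.*

*Proof* Choose $\varepsilon'\in(\varepsilon,1)$ with $\gamma_{\varepsilon'}>\rho$, and write $a,b,g,\gamma$ for the quantities belonging to $\varepsilon'$. Let $\lambda$ attain the infimum in (2). Let $\pi$ be the probability law with density $\gamma^{-1}e^{\lambda(\xi^2-1)}\mathbf 1\{a\le\xi^2\le b\}$ relative to $\mathcal N(0,1)$.

Under $\pi$, the variable $V=\xi^2$ has mean one, by stationarity in $\lambda$. Its density on $[a,b]$ is proportional to $v^{-1/2}e^{(\lambda-1/2)v}$. For $U$ uniform on $[0,1]$, the variable $V^*=g'(U)$ also has mean one, and its density on $[a,b]$ is proportional to $1/v$.

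The ratio of the two densities is log-concave, which implies $E\phi(V)\le E\phi(V^*)$ for convex $\phi$ (compare [15]). Indeed, the first density dominates the second exactly on an interval. Subtract from $\phi$ its secant line over this interval. The result is nonpositive inside the interval and nonnegative outside, and the line has the same expectation under both laws. In particular, for $x\in[0,1]$ and $v=g'(x)$,

$$vx+E(V-v)_+\le vx+E(V^*-v)_+=g(x).\tag{15}$$

Fix a small $\theta>0$, and let $\xi_1,\dots,\xi_s$ be independent with law $\pi$. Let $\mathcal E$ be the event that all $\xi_i^2\in[a,b]$, that $|s^{-1}\sum_i\xi_i^2-1|\le\theta$, and that

$$\frac1s\sum_i(\xi_i^2-v)_+\le E(V-v)_++\theta\qquad\text{for all }v\in[a,b].$$

Both sides are 1-Lipschitz in $v$, so the law of large numbers on a finite grid shows $\Pr(\mathcal E)\to1$.

On $\mathcal E$, put $z=\xi/\|\xi\|$ and let $|T|=xs$. Using $\xi_i^2\le v+(\xi_i^2-v)_+$ and (15), we get

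$$\|z_T\|^2\le\min\Big\{\frac{bx}{1-\theta},\ \frac{g(x)+\theta}{1-\theta},\ 1-\frac{a(1-x)}{1+\theta}\Big\}.$$

By (14), this is at most $g_\varepsilon(x)-c\min\{x,1-x\}$ if $\theta$ and $c$ are small. Here the first entry is used near $0$, the third near $1$, and the second on the remaining compact interval. Hence $z\in\mathcal Y$.

Finally, for large $s$ the standard Gaussian measure of $\mathcal E$ is at least $\frac12\gamma^se^{-|\lambda|\theta s}$. This exceeds $\rho^s$ if $\theta$ is small and $s$ is large. □

We also need Janson's form of Suen's inequality [7]. Let finitely many events $A_i$ be indexed by the vertices of a graph, such that any two disjoint families with no edge between them are independent. Then

$$\Pr\{\text{no }A_i\text{ occurs}\}\le\exp(-\mu+\Delta e^{2\delta_0}).\tag{16}$$

Here $\mu=\sum_i\Pr(A_i)$, $\Delta$ is the sum of $\Pr(A_i\cap A_j)$ over the edges, and $\delta_0=\max_i\sum_{j\sim i}\Pr(A_j)$.

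*Proof of Theorem 2* Corollary 1 gives the lower bound in (i) and the upper bound in (ii). Call a dictionary *universal* if it has the property in (i). Fix $\kappa'>1/\gamma_{\varepsilon_*}$. We construct a universal dictionary with $(\kappa'+o(1))K_\varepsilon$ atoms. Below, $c_1,c_2$ are positive constants.

*Step 1: the case $s\le N^{1/5}$.* Apply Lemma 4 at a fixed accuracy slightly larger than $\varepsilon_*$, with $\rho>1/\kappa'$. By (14), the members of the resulting set $\mathcal Y$ eventually satisfy its defining inequalities for our $\varepsilon$ as well.

Draw $K=\lceil\kappa'K_\varepsilon\rceil$ independent uniform unit atoms, and fix a unit vector $x$. For $|S|=s$ let $D_S$ be the corresponding submatrix, $G=D_S^\top D_S$ and $\zeta=G^{-1/2}D_S^\top x$. Let $A_S$ be the event

$$\varepsilon-\frac2N\le d(x,M_S)\le\varepsilon-\frac1N,\qquad\frac\zeta{\|\zeta\|}\in\mathcal Y,\qquad\|G-I\|\le\frac{2s}{\sqrt N}.$$

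By rotation invariance, $\zeta$ is independent of $G$ and is distributed as the first $s$ coordinates of a uniform unit vector. Since $d(x,M_S)^2=1-\|\zeta\|^2$, the three conditions are independent.

The third has probability at least $3/4$, because $E\|G-I\|_F^2\le s^2/N$. By the beta density, Stirling's formula and $\ln N=o(s)$, the first has probability

$$\varepsilon^{N-s}\big(e(1-\varepsilon^2)N/s\big)^{s/2}e^{o(s)}=\big(s/(eK_\varepsilon)\big)^se^{o(s)}.$$

Also $\binom Ks=(eK/s)^se^{o(s)}$. Therefore

$$\mu=\sum_S\Pr(A_S)=(\kappa')^s\sigma(\mathcal Y)e^{o(s)},\qquad e^{c_1s}\le\mu\le e^{O(s)}.$$

Join two distinct supports by an edge when they intersect. Since $\ln K$ has order $N/s\gg s$, we have $\delta_0\le\mu s^2/K\to0$.

To bound $\Delta$, let $T\subset S$ have size $j$, where $0<j<s$. On $A_S$ we have $D_T^\top x=(G^{1/2}\zeta)_T$, and hence $\|P_{M_T}x\|^2=\|\zeta_T\|^2+O(s/\sqrt N)$. Moreover $\|\zeta\|^2=1-\varepsilon^2+O(1/N)$ and $s/\sqrt N=o(1/s)$. The definition of $\mathcal Y$ now gives

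$$d(x,M_T)\ge\varepsilon^{j/s}e^{c_2/s}.$$

Suppose $S'\cap S=T$. Given the atoms in $S$, the ratio $d(x,M_{S'})^2/d(x,M_T)^2$ has law $\mathrm{Beta}((N-s)/2,(s-j)/2)$. By (4),

$$\Pr(A_{S'}\mid A_S)\le N^s\big(\varepsilon^{1-j/s}e^{-c_2/s}\big)^{N-s}.$$

For each $T$ there are at most $K^{s-j}\le N^s\varepsilon^{-(N-s)(1-j/s)}$ such sets $S'$. Summing over $T$, we get

$$\Delta\le\mu\,(2N^2)^se^{-c_2(N-s)/s}=o(\mu).$$

By (16), for large $N$,

$$\Pr\{\operatorname{err}_s(x,D)>\varepsilon-1/N\}\le e^{-\mu/2}.$$

As $s/\ln N\to\infty$, we have $\mu\gg N\ln(3N)$. So some realization of $D$ has error at most $\varepsilon-1/N$ throughout a $1/N$-net of the sphere. The function $\operatorname{err}_s(\cdot,D)$ is 1-Lipschitz and homogeneous, so this dictionary is universal.

*Step 2: general $s$.* As in [10] we use a block-diagonal dictionary, but we allow many active atoms per block. Let $n=N/s$ and $q=\min\{s,\lfloor n^{1/5}\rfloor\}$, so that $q\to\infty$. Write

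$$s=\sum_js_j,\qquad N=\sum_jN_j,\qquad q\le s_j<2q,\qquad|N_j-ns_j|\le1.$$

Uniformly in $j$, we have $\ln N_j=o(s_j)$ and eventually $s_j\le N_j^{1/5}$. Step 1 applies to every sequence of such pairs. It therefore gives, eventually for all $j$, a universal dictionary in $\mathbb R^{N_j}$ for sparsity $s_j$ with $\lceil\kappa'K_\varepsilon(N_j,s_j)\rceil$ atoms.

The direct sum of these dictionaries is universal, since sparsities, squared norms and squared errors add over the blocks. Because $|N_j/s_j-n|\le1/q$, we have uniformly in $j$

$$K_\varepsilon(N_j,s_j)/s_j=(1+o(1))K_\varepsilon(N,s)/s.$$

The total number of atoms is thus $(\kappa'+o(1))K_\varepsilon$. Letting $\kappa'\downarrow1/\gamma_{\varepsilon_*}$ proves (i).

*Step 3: the lower bound in (ii).* Let $K\sim\kappa K_\varepsilon$, and take a universal dictionary with $K'\sim K_\varepsilon/\gamma_{\varepsilon_*}$ atoms. If $K\ge K'$, the supremum in (ii) equals one.

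Otherwise retain $K$ of these atoms uniformly at random. For each $x$, a support achieving error $\varepsilon$ survives with probability

$$\binom Ks\Big/\binom{K'}s\ge\Big(\frac{K-s}{K'}\Big)^s=\big(\kappa\gamma_{\varepsilon_*}+o(1)\big)^s.$$

Averaging over $X$ shows that some choice of the retained atoms succeeds with at least this probability. □
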